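\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\At}{\mathbb{A}}
\newcommand{\sinit}{s_{\mathrm{in}}}
\newcommand{\PrCA}{\Pr(\mC\models\mA)}
\newcommand{\tr}{\triangleright}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Lose}{\mathit{Lose}}
\newcommand{\nxt}{\mathit{next}}

\begin{document}

\title[Model Checking of CTMCs Against Nondeterministic Timed Automata]{Model Checking of Continuous-Time Markov Chains Against Nondeterministic Timed Automata:\\ Decidability by Ambiguity and Number of Clocks}
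\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite continuous-time Markov chain (CTMC) with rational transition probabilities and positive rational rates, and a nondeterministic timed automaton (NTA) with finite, B\"uchi or Muller acceptance. The time horizon is unbounded. We ask three questions about the probability that a path of the chain is accepted: is it positive, is it one, and what is its value up to a given error? We determine the degrees of ambiguity and the numbers of clocks for which each can be answered.

If almost every path has at most countably many accepting runs, then, with arbitrarily many clocks, the probability can be approximated in exponential space and positivity is PSPACE-complete. This covers all NTA with finite acceptance and all unambiguous B\"uchi and Muller automata. If the number of accepting runs has a bound given in unary, almost-sure acceptance is PSPACE-complete too. For single-clock NTA of any ambiguity all three questions can be answered, though not in primitive recursive time. The remaining cases are unsolvable already for two clocks and a fixed CTMC: almost-sure acceptance is undecidable for finitely ambiguous automata, and for unrestricted B\"uchi automata probability zero cannot be told from probability one.
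\end{abstract}

\maketitle

\section{Introduction}

Continuous-time Markov chains (CTMCs) are a basic model for systems with random timing, and timed automata~\cite{AD94} are a basic formalism for linear real-time requirements. Chen, Han, Katoen and Mereacre~\cite{CHKM11} studied the probability $\PrCA$ that a path of a finite CTMC $\mC$ is accepted by a \emph{deterministic} timed automaton (DTA) $\mA$. They expressed it as a reachability probability in a piecewise deterministic Markov process, built from the region graph of the product of $\mC$ and $\mA$. Under Muller acceptance the targets are the accepting bottom components of that graph. The first problem they leave open is verification against \emph{nondeterministic} timed automata (NTA).

Without clocks, nondeterminism affects only the complexity, since the automaton can be determinized. Timed automata cannot be determinized in general, and their universality problem is undecidable~\cite{AD94}. With B\"uchi acceptance it is undecidable even for one clock~\cite{ADOW05}. Moreover, the product of a CTMC and an NTA is not a stochastic process. Leaving its choices to a scheduler gives only a lower bound on $\PrCA$, because the right choice may depend on the future.

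\begin{exa}
A plant moves between normal states (label $n$), maintenance states ($a$) and alarm states ($b$). The automaton reads the label of a state when that state is left. We ask for the probability that the plant was under maintenance one time unit before the first alarm was cleared. The following automaton, with initial location $q_0$ and final location $q_2$, expresses this:
\[
q_0\xrightarrow{a/n,\ \mathit{true},\ \{x\}}q_0,\qquad
q_0\xrightarrow{a,\ \mathit{true},\ \{y\}}q_1,\qquad
q_1\xrightarrow{a/n,\ \mathit{true},\ \emptyset}q_1,\qquad
q_1\xrightarrow{b,\ x>1\wedge y<1,\ \emptyset}q_2 .
\]
It guesses the relevant maintenance period, whose start and end are recorded by the clocks $x$ and $y$. At most one guess is correct, but which one becomes known only later. A deterministic observer would have to remember the jumps of the last time unit, and their number is unbounded.
\end{exa}

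The \emph{ambiguity} of an automaton is the number of accepting runs that a word can have. It may be bounded, finite, countable or uncountable. Our main result classifies the qualitative problems and the approximation problem in terms of ambiguity and the number of clocks.

\begin{thm}\label{thm:main}
For finite CTMCs $\mC$ with rational probabilities and positive rational rates, and NTA $\mA$ with finite, B\"uchi or Muller acceptance, the following holds.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ccc}
ambiguity & clocks & $\PrCA>0$ & approximation & $\PrCA=1$\\ \hline
at most $m$ (unary) & any number & PSPACE-complete & exponential space & PSPACE-complete\\
finite or countable & any number & PSPACE-complete & exponential space & $\Pi^0_1$-complete\\
unrestricted & one & decidable & computable & decidable\\
unrestricted & two or more & $\Pi^0_1$-complete & not computable & $\Pi^0_1$-complete
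\end{tabular}
\end{center}
The upper bounds in the first two rows need the ambiguity assumption only for almost all paths of $\mC$. No problem in the third row is primitive recursive. All undecidability results hold for two clocks and one fixed CTMC. The lower bounds in the last two rows use B\"uchi acceptance.
\end{thm}

Every NTA with finite acceptance is countably ambiguous, and every DTA is unambiguous. The second row therefore contains all specifications of~\cite{CHKM11}, and the fourth row shows that approximation does not extend to the next degree of ambiguity. We proceed as follows.
\begin{enumerate}[(1)]
\item We split paths just before each delay that exceeds all constants of $\mA$. This gives a finite graph on pairs of a state and a location.
\item For arbitrary NTA we show that acceptance almost surely coincides with a reachability event: at one of the splitting points, the set of current locations contains a \emph{cut} of an accepting component. A cut is a set from which some run always remains in the component.
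\item Cuts cannot be recognized in general. We show that countable ambiguity bounds the number of runs inside every component that matters. The absence of runs is then a polynomial in the number of runs, and linear algebra recognizes cuts in polynomial space. It also bounds the speed at which the approximation converges.
\item With one clock, recognizing cuts reduces to universality over \emph{finite} timed words.
\item We obtain the lower bounds from an encoding of computations that tolerates small changes of the delays, and so has positive probability.
\end{enumerate}

\subsection*{Related work}
Single-clock DTA specifications were introduced by Donatelli, Haddad and Sproston~\cite{DHS09}. For several clocks, approximation with error bounds is due to Fu~\cite{Fu13}; see~\cite{FKLXZ18} for bounded time and~\cite{BKKKR11} for long-run measures of semi-Markov processes. These papers assume determinism. The closest result on NTA is that of Chen, Diciolla, Kwiatkowska and Mereacre~\cite{CDKM11}, who approximate the probability over a \emph{bounded} time interval. We know of no earlier result for CTMCs and NTA over unbounded time. Fu, Li and Li~\cite{FLL18} prove undecidability for probabilistic timed automata against NTA. In that model a scheduler chooses exact delays, which a CTMC cannot do.

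Several of our tools come from elsewhere. Long delays that erase the clock values are used in the analysis of reactive stochastic timed automata~\cite{BBB14}. Section~\ref{sec:product} adapts the recurrence analysis of Courcoubetis and Yannakakis~\cite{CY95} for untimed automata. The terms fiber, cut and diamond are taken, with small changes, from Baier et al.~\cite{BKKMW23}, who treat unambiguous untimed automata. Their test for recurrence needs exact transition probabilities, which are not available here. The link between countable ambiguity and diamonds on accepting cycles is known for B\"uchi automata~\cite{LP18}. Counting runs goes back to Stearns and Hunt~\cite{SH85}. Proposition~\ref{prop:count} follows the equivalence test of Boja\'nczyk, Klin and Moerman~\cite{BKM21} for weighted register automata and uses their finite length theorem; we have to adapt it so that words of probability zero are ignored. That undecidability survives the removal of exact timing was shown by Henzinger and Raskin~\cite{HR00}, and channel machines were used for single-clock lower bounds in~\cite{ADOW05}.

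\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:product} characterizes acceptance for arbitrary NTA. Section~\ref{sec:countable} gives the algorithms for countably ambiguous automata. Section~\ref{sec:general} treats unrestricted ambiguity, first with one clock and then with two. Theorem~\ref{thm:main} is the conjunction of Theorems~\ref{thm:qual}, \ref{thm:quant}, \ref{thm:one} and~\ref{thm:lower}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Numbers are written in binary unless stated otherwise. A quantity is \emph{exponential} if it is at most $2^{p(\nu)}$, for a fixed polynomial $p$ and input size $\nu$.

\subsection{Continuous-time Markov chains}

\begin{defi}[CTMC]
A \emph{CTMC} is a tuple $\mC=(S,\Sigma,L,\sinit,\bP,E)$. Here $S$ is a finite set of states, $L:S\to\Sigma$ labels them with letters of a finite alphabet, $\sinit$ is the initial state, $\bP$ is a rational stochastic matrix over $S$, and $E:S\to\mathbb{Q}_{>0}$ gives the exit rates.
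\end{defi}

Absorbing states are modeled by self-loops. A \emph{path} is a finite or infinite sequence $\rho=s_0\xrightarrow{t_0}s_1\xrightarrow{t_1}\cdots$ with $\bP(s_i,s_{i+1})>0$ and $t_i>0$. The length $|u|$ of a finite path $u$ is its number of jumps and may be zero. We write $\rho[i..j]$ for the part of $\rho$ from $s_i$ to $s_j$. We write $uv$ for the concatenation of two paths when $v$ starts where $u$ ends.

Starting from $s_0$, the probability of visiting $s_1,\dots,s_n$ with delays in a Borel set $B\subseteq\mathbb{R}_{>0}^n$ is
\begin{equation}\label{eq:density}
\int_B\ \prod_{i<n}\bP(s_i,s_{i+1})\,E(s_i)\,e^{-E(s_i)t_i}\ dt_0\cdots dt_{n-1}.
\end{equation}
Let $\Pr$ be the completion of the resulting measure on infinite paths from $\sinit$.

\subsection{Nondeterministic timed automata}

\begin{defi}[NTA]
An \emph{NTA} is a tuple $\mA=(\Sigma,\mX,Q,Q_0,Q_F,\to)$. It has finite sets $\mX$ of clocks and $Q$ of locations, a nonempty set $Q_0\subseteq Q$ of initial locations, a set $Q_F\subseteq Q$ of accepting locations, and finitely many edges $q\xrightarrow{a,g,X}q'$. In an edge, $a\in\Sigma$, $X\subseteq\mX$, and the guard $g$ is a conjunction of constraints $x\bowtie d$ with $x\in\mX$, $d\in\mathbb{N}$ and ${\bowtie}\in\{<,\le,>,\ge\}$.
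\end{defi}

A \emph{run} over a finite or infinite timed word $(a_0,t_0)(a_1,t_1)\cdots$ is a sequence of edges $q_i\xrightarrow{a_i,g_i,X_i}q_{i+1}$ with $\eta_i+t_i\models g_i$, where $\eta_0=\vec 0$ and $\eta_{i+1}=(\eta_i+t_i)[X_i:=0]$. It is \emph{initial} if $q_0\in Q_0$. An infinite run is \emph{accepting} if it is initial and visits $Q_F$ infinitely often. When we use an NTA on finite words, a word is accepted if some initial run over it ends in $Q_F$.

A run over a path is a run over $(L(s_0),t_0)(L(s_1),t_1)\cdots$. An infinite path is \emph{accepted} if it has an accepting run, and $\PrCA$ is the probability of the set of accepted paths. That this set is measurable will follow from Theorem~\ref{thm:structure}. To \emph{approximate} $\PrCA$ is to compute, from $\mC$, $\mA$ and a rational $\varepsilon\in(0,1)$, a rational number within $\varepsilon$ of it.

\begin{defi}[Ambiguity]
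An NTA is \emph{$m$-ambiguous}, \emph{finitely ambiguous} or \emph{countably ambiguous} if every infinite timed word has at most $m$, finitely many, or at most countably many accepting runs, respectively. It has such a property \emph{on $\mC$} if the bound holds for almost all paths of $\mC$. \emph{Unambiguous} means $1$-ambiguous.
\end{defi}

\begin{rem}[Other acceptance conditions]
It suffices to treat B\"uchi acceptance. Under finite acceptance a run has to reach $Q_F$ once. We model this by making each location of $Q_F$ a sink with one unguarded loop per letter. An accepting run is then determined by a finite prefix, so the automaton is countably ambiguous.

Under Muller acceptance, the set $F$ of locations visited infinitely often must belong to a listed family. A B\"uchi automaton can guess $F$ and the \emph{least} position from which the run stays in $F$. It then checks with a cyclic counter that all of $F$ recurs. This translation is polynomial, keeps the clocks, and is a bijection on the accepting runs of each word.
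\end{rem}

\section{The Product of a CTMC and an NTA}\label{sec:product}

In this section $\mA$ is arbitrary. We define a finite product graph and show that it determines acceptance up to a null set (Theorem~\ref{thm:structure}). Let $c$ be the maximum of $1$ and the constants in the guards of $\mA$.

\subsection{Generic paths and segments}

A path is \emph{generic} if no sum $t_i+\dots+t_j$ of consecutive delays belongs to $\{1,\dots,c\}$. Two finite paths are \emph{equivalent} if they have the same states and their corresponding sums compare in the same way with each of $1,\dots,c$. The value of a clock at a jump is such a sum, so equivalent paths have the same runs. Almost every path is generic. The delay vectors of the paths equivalent to a generic finite path form a nonempty open polyhedron. By~\eqref{eq:density}, this equivalence class has positive probability from its first state.

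\begin{defi}[Segment]
A \emph{segment} is a generic finite path of positive length whose first delay exceeds $c$. An index $i$ is a \emph{renewal} of an infinite path $\rho$ if $t_i>c$. A segment $u$ \emph{occurs at} $i$ if $\rho[i..i{+}|u|]$ is equivalent to $u$ and $i+|u|$ is a renewal.
\end{defi}

A segment may contain further long delays. At its first jump every clock exceeds $c$, whatever its value was at the start. So if $w$ is a generic finite path and $u$ is a segment, then $wu$ is generic, and
\begin{equation}\label{eq:concat}
\text{the runs over $wu$ are the concatenations of a run over $w$ and a run over $u$}
\end{equation}
in which the second run starts in the location where the first ends. In the same way, runs over an infinite path can be split and joined at renewals.

\begin{lem}\label{lem:fair}
Let $u$ be a segment from state $s$. For $i\in\mathbb{N}$, let $B_i$ be an event that is determined by $\rho[0..i]$ and implies $s_i=s$. Almost surely, if infinitely many $B_i$ hold, then there are infinitely many $i$ such that $B_i$ holds and $u$ occurs at $i$.
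\end{lem}

\begin{proof}
Given $\rho[0..i]$ with $s_i=s$, the segment occurs at $i$ with a fixed positive probability. Whether it does is determined by $\rho[0..i{+}|u|{+}1]$. By L\'evy's conditional Borel--Cantelli lemma \cite[Theorem~12.15]{Wil91}, events $A_k\in\mathcal{F}_k$ of a filtration almost surely hold infinitely often on the set where $\sum_k\Pr(A_k\mid\mathcal{F}_{k-1})=\infty$. Apply this to the events ``$B_i$ holds and $u$ occurs at $i$'', separately for each residue of $i$ modulo $|u|+1$.
\end{proof}

In particular, almost every path has infinitely many renewals.

\subsection{The segment graph}

A \emph{vertex} is a pair $\langle s,q\rangle\in S\times Q$. Let $u$ be a finite path from $s$ to $s'$. A run over $u$ from $q$ to $q'$ is said to lead from $p=\langle s,q\rangle$ to $p'=\langle s',q'\rangle$, and we write $p\xrightarrow{u}p'$ if there is one. A \emph{fiber} at $s$ is a subset $T$ of $\{s\}\times Q$. Put
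\[
T\tr u=\{p'\mid p\xrightarrow{u}p'\text{ for some }p\in T\},\qquad
R(w)=(\{\sinit\}\times Q_0)\tr w .
\]
We identify a vertex with its singleton. A vertex is \emph{reachable} if it lies in $R(w)$ for some generic finite path $w$ from $\sinit$.

\begin{defi}[Segment graph]
The \emph{segment graph} has an edge $p\to p'$ if $p\xrightarrow{u}p'$ for some segment $u$. A \emph{component} is a set $D=\{p'\mid p\to p'\to p\}$, where $p\to p$. It is \emph{accepting} if some run over a segment leads from a vertex of $D$ to itself and visits $Q_F$. It has a \emph{diamond} if two distinct runs over the same segment lead from one vertex of $D$ to one vertex of $D$.
\end{defi}

By~\eqref{eq:concat}, the edge relation is transitive, and successors of reachable vertices are reachable. Write $T\tr_D u$ for $(T\tr u)\cap D$. A vertex lying between two vertices of $D$ belongs to $D$. Hence $T\tr_D uv=(T\tr_D u)\tr_D v$ for fibers $T\subseteq D$ and segments $u,v$.

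\begin{lem}\label{lem:graph}
The segment graph, its reachable vertices, its accepting components and its components with a diamond can be computed in polynomial space. Every edge is witnessed by a segment of exponential length.
\end{lem}

\begin{proof}
Build a timed automaton that follows the transitions of $\mC$ and runs a copy of $\mA$. For diamonds, it runs two copies with disjoint clocks. Flags record whether $Q_F$ was visited and whether the copies took different edges. One more clock forces all delays to be positive and, when a segment is required, the first delay to exceed $c$.

Now make every inequality in the guards strict. This changes nothing on generic paths. Afterwards the delay vectors that admit a given sequence of edges form an open set, which contains a generic vector if it is nonempty. So each question becomes a location reachability problem for a timed automaton of polynomial size. That problem is in PSPACE and has witnesses of exponential length~\cite{AD94}.
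\end{proof}

\begin{defi}[Cut]
A \emph{cut} of a component $D$ is a nonempty fiber $T\subseteq D$ such that $T\tr_D u\neq\emptyset$ for every segment $u$ from the state of $T$. A component is \emph{good} if it is accepting and has a cut. A vertex is \emph{live} if it has an edge into a good component. A fiber is \emph{winning} if it includes a cut of an accepting component, and \emph{losing} if it contains no live vertex.
\end{defi}

The vertices of a good component are live. A fiber within $D$ that includes a cut of $D$ is itself a cut.

\begin{exa}
Let $\mC$ jump uniformly between the states $a$ and $b$, each labeled by itself. Let $\mA$ predict the next two letters. Its locations are the pairs in $\{a,b\}^2$, all accepting, and on the letter $\sigma$ it moves from $(\sigma,\sigma')$ to any $(\sigma',\sigma'')$. The four vertices $\langle s,(s,\sigma)\rangle$ form a component. It is not a bottom component, since a wrong prediction leaves it, and no single vertex is a cut. However, $\{\langle a,(a,a)\rangle,\langle a,(a,b)\rangle\}$ is a cut, so the component is good.
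\end{exa}

We say that a segment $u$ \emph{kills} a fiber $T\subseteq D$ if $T\tr_D u=\emptyset$.

\begin{lem}\label{lem:reachcut}
Let $D$ have a cut and let $p$ have an edge into $D$. Then $p\tr_D u$ is a cut for some segment $u$. One can take for $u$ a concatenation of at most $|Q|$ segments, each of which is a shortest witness of an edge or a shortest segment killing some fiber of $D$.
\end{lem}

\begin{proof}
Let $\{p_1,\dots,p_r\}$ be a cut and $z_0$ the path of length zero at its state. For $i=1,2,\dots$ consider $T_i=p_i\tr_D z_{i-1}$. If $T_i$ is empty, put $z_i=z_{i-1}$. If it is nonempty and not a cut, obtain $z_i$ by appending to $z_{i-1}$ a shortest segment that kills $T_i$. If this worked for all $i\le r$, then $z_r$ would be a segment killing the cut. So some $T_i$ is a cut. Let $z$ be a shortest segment with $p\xrightarrow{z}p_i$. Then $p\tr_D zz_{i-1}$ includes $T_i$ and is a cut.
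\end{proof}

\subsection{Characterizing acceptance}

A cut guarantees that some run stays in the component. The next lemma shows that we can also make a run take a prescribed loop infinitely often.

\begin{lem}\label{lem:loop}
Let $D$ have a cut, let $p\in D$, and let $v$ be a segment with $p\xrightarrow{v}p$. There is a segment $y'$ such that, for $y=vy'$, the fiber $p\tr_D y$ is a cut and the following holds almost surely. Whenever $y$ occurs at an index $i$, there are indices $i=i_0<i_1<\cdots$ such that, for all $k$,
\[
y\text{ occurs at }i_k,\qquad i_{k+1}>i_k+|y|,\qquad p\xrightarrow{\rho[i_k+|v|\,..\,i_{k+1}]}p .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reachcut}, some fiber of the form $p\tr_D y'$, with $y'$ a segment, is a cut. Choose such a cut $T=p\tr_D y'$ that is maximal under inclusion. If $z$ is a segment with $p\xrightarrow{z}p$, then $p\tr_D zy'$ includes $T$. By maximality,
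\begin{equation}\label{eq:max}
p\tr_D zy'=T\qquad\text{for every segment $z$ with }p\xrightarrow{z}p .
\end{equation}
In particular $p\tr_D y=T$.

Fix $i$, and let $\rho$ be a generic path with infinitely many renewals in which $y$ occurs at $i$. Since $T$ is a cut, $p\tr_D\rho[i..j]$ is nonempty at every renewal $j>i+|y|$. So some $p'\in D$ belongs to this fiber for infinitely many $j$. For each $p'\in D$ fix a segment $z_{p'}$ leading from $p'$ to $p$. By Lemma~\ref{lem:fair}, almost surely $z_{p'}y$ occurs at infinitely many of these $j$. This gives infinitely many indices $j'>i$ at which $y$ occurs and for which $p\xrightarrow{\rho[i..j']}p$. Choose $i_1,i_2,\dots$ among them with $i_{k+1}>i_k+|y|$.

For each $k\ge0$, the segment $\rho[i..i_k{+}|v|]$ leads from $p$ to $p$. By~\eqref{eq:max} we get $p\tr_D\rho[i..i_k{+}|y|]=T$. Therefore
\[
p\ \in\ p\tr_D\rho[i..i_{k+1}]\ =\ T\tr_D\rho[i_k{+}|y|..i_{k+1}]\ =\ p\tr_D\rho[i_k{+}|v|..i_{k+1}],
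\]
where the last step uses $T=p\tr_D y'$. There are countably many choices of $i$, so the exceptional paths form a null set.
\end{proof}

We use the lemma as follows. Suppose that $p\in R(\rho[0..i])$ and that $y$ occurs at $i$. Choose an initial run over $\rho[0..i]$ that leads to $p$, and for each $k$ choose a run over $v$ from $p$ to $p$. By~\eqref{eq:concat}, almost surely \emph{every} such family of choices extends to a run over $\rho$ that takes the $k$-th chosen loop at $i_k$.

\begin{thm}\label{thm:structure}
For any CTMC $\mC$, any NTA $\mA$ and almost every path $\rho$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\rho$ is accepted;
\item there is no renewal $i$ at which $R(\rho[0..i])$ is losing;
\item there is a renewal $i$ at which $R(\rho[0..i])$ is winning.
\end{enumerate}
In particular, the set of accepted paths is measurable.
\end{thm}

\begin{proof}
We may assume that $\rho$ is generic and has infinitely many renewals. The segments chosen below depend only on a state, a vertex or a component. So we may fix them in advance and assume that $\rho$ satisfies Lemmas~\ref{lem:fair} and~\ref{lem:loop} for them.

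\smallskip\noindent(a)$\Rightarrow$(b). Take an accepting run. Its vertices at the renewals form an infinite path of the segment graph, which eventually stays in one component $D$. Some vertex is repeated with a visit to $Q_F$ in between, so $D$ is accepting. Let $s$ be a state seen at infinitely many renewals. Suppose that $D$ has no cut. Then some segment $u$ kills $D\cap(\{s\}\times Q)$. By Lemma~\ref{lem:fair}, $u$ occurs at arbitrarily large indices. An occurrence begins and ends at renewals, so at a late occurrence the run leads from $D$ to $D$ over $u$. This is a contradiction. Hence $D$ is good, and the vertex of the run at each renewal is live.

\smallskip\noindent(b)$\Rightarrow$(a) and (c). Some live vertex $p'$ lies in $R(\rho[0..i])$ for infinitely many $i$. Let $D$ be a good component into which $p'$ has an edge. Choose $p\in D$ and a segment $v$ with a run from $p$ to $p$ that visits $Q_F$. Take $y$ from Lemma~\ref{lem:loop}, and a segment $z$ with $p'\xrightarrow{z}p$. By Lemma~\ref{lem:fair}, $zy$ occurs at one of these indices $i$. At the renewal $i+|zy|$ the current fiber includes the cut $p\tr_D y$, which gives~(c). Moreover, $p\in R(\rho[0..i{+}|z|])$ and $y$ occurs at $i+|z|$. So Lemma~\ref{lem:loop} gives an initial run that takes the accepting loop infinitely often, which is~(a).

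\smallskip\noindent(c)$\Rightarrow$(b). Let the fiber at renewal $i$ include a cut of an accepting component $D$. Then $D$ is good. The fibers at $i$ and at all later renewals meet $D$. The fiber at each earlier renewal contains a vertex with an edge into $D$.
\end{proof}

\begin{cor}\label{cor:qual}
For any CTMC $\mC$ and NTA $\mA$:
\begin{enumerate}[(1)]
\item $\PrCA>0$ iff some reachable vertex is live;
\item $\PrCA=1$ iff $R(w)$ contains a live vertex for every generic finite path $w$ from $\sinit$.
\end{enumerate}
\end{cor}

\begin{proof}
For generic $w$, with positive probability $\rho[0..|w|]$ is equivalent to $w$ and $|w|$ is a renewal. Thus (2) follows from (a)$\Leftrightarrow$(b), and so does the direction from left to right in~(1). If $R(w)$ contains a live vertex, then by Lemma~\ref{lem:reachcut} $R(wu)$ is winning for some segment $u$. So (c) has positive probability.
\end{proof}

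Let $\Win_n$ be the event that $R(\rho[0..i])$ is winning at some renewal $i<n$. Define $\Lose_n$ in the same way with losing fibers. By Theorem~\ref{thm:structure},
\begin{equation}\label{eq:sandwich}
\Pr(\Win_n)\ \le\ \PrCA\ \le\ 1-\Pr(\Lose_n),
\end{equation}
and both bounds converge to $\PrCA$.

\begin{cor}\label{cor:approx}
Given $\mC$, $\mA$ and the finite list of all cuts, $\PrCA$ can be approximated. In particular, $\PrCA$ is always a computable real number.
\end{cor}

\begin{proof}
The list determines the winning and the losing fibers. Up to null sets, $\Win_n$ and $\Lose_n$ are finite unions of equivalence classes of generic paths of length $n$. We can enumerate these polyhedra and test a rational point of each. We can then evaluate~\eqref{eq:density} on them to any precision, by truncating the tails and using inner and outer unions of boxes. Increase $n$ and the precision until the two bounds in~\eqref{eq:sandwich} are known to be within $\varepsilon$ of each other.
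\end{proof}

\section{Verifying CTMCs Against Countably Ambiguous Specifications}\label{sec:countable}

It remains to recognize cuts and to test condition (2) of Corollary~\ref{cor:qual}. Both tasks are instances of one problem.

\begin{defi}[Covering]
A \emph{covering instance} consists of $\mC$, $\mA$, a nonempty fiber $T$ at a state $s$, a set $Z$ of vertices, and a mode. In \emph{path mode}, $\mU$ is the set of generic finite paths from $s$. In \emph{segment mode}, $\mU$ consists of the segments from $s$ and the path of length zero at $s$. Let $N(u)$ be the number of runs over $u$ that lead from $T$ to $Z$. A \emph{counterexample} is a path $u\in\mU$ with $N(u)=0$.
\end{defi}

A nonempty fiber $T\subseteq D$ is a cut iff there is no counterexample in segment mode with $Z=D$. Likewise, $\PrCA=1$ iff there is none in path mode, with $T=\{\sinit\}\times Q_0$ and $Z$ the set of reachable live vertices.

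\subsection{Bounding the number of runs}

\begin{lem}\label{lem:amb}
\begin{enumerate}[(1)]
\item If $\mA$ is countably ambiguous on $\mC$, then no reachable good component has a diamond.
\item If $\mA$ is $m$-ambiguous on $\mC$, then at most $m$ initial runs over a generic finite path from $\sinit$ lead to any given live vertex.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $D$ be a reachable good component with a diamond. Joining the diamond to an accepting loop gives a vertex $p\in D$ and a segment $v$ with two distinct runs from $p$ to $p$, both visiting $Q_F$. Take $y$ from Lemma~\ref{lem:loop} and a generic $w$ with $p\in R(w)$. With positive probability, $\rho[0..|w|]$ is equivalent to $w$ and $y$ occurs at $|w|$. On almost every such path, either loop can be chosen independently at each of infinitely many places. This gives uncountably many accepting runs.

(2) Suppose that $m+1$ initial runs over $w$ lead to a live vertex $p'$. Choose $z$ and $y$ as in the proof of (b)$\Rightarrow$(a) above. With positive probability, $\rho[0..|w|]$ is equivalent to $w$ and $zy$ occurs at $|w|$. On almost every such path, each of the $m+1$ runs extends to an accepting run.
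\end{proof}

So the covering instances that we need have $N(u)\le|Q|^2$ in case~(1) and $N(u)\le m|Q|$ in case~(2).

\subsection{Covering with arbitrarily many clocks}

Let $\At=\mathbb{Q}\cap(0,1)$, whose elements we call \emph{atoms}. Let $\Gamma$ be the group of increasing bijections of $\At$, extended to fix $0$. The following result is stated in~\cite{BKM21} for the isomorphic order $(\mathbb{Q},<)$.

\begin{thm}[{\cite[Lemma IV.8]{BKM21}}]\label{thm:bkm}
Let $\Gamma$ act on a set $Y$ with at most $o$ orbits. Suppose that each orbit is isomorphic to the set of $j$-element subsets of $\At$ for some $j\le k$. Let $\mathbb{Q}Y$ be the space of finite formal linear combinations of elements of $Y$. Then a chain of $\Gamma$-invariant subspaces of $\mathbb{Q}Y$ has at most $o\cdot(k+1)!$ strict inclusions.
\end{thm}

\begin{prop}\label{prop:count}
Consider covering instances given with a number $m\ge1$ in unary such that $N(u)\le m$ for all $u\in\mU$. If there is a counterexample, there is one of exponential length. Whether there is one is decidable in polynomial space.
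\end{prop}

\begin{proof}
The product $\prod_{j=1}^m(j-N(u))$ equals $m!$ on counterexamples and $0$ on all other paths of $\mU$. We compute it by linear maps and test whether it vanishes identically.

\smallskip\noindent\textbf{Step 1: codes.}
A \emph{code} is a word $\alpha=(s_1,d_1,f_1)\cdots(s_n,d_n,f_n)$ over $S\times\{0,\dots,c+1\}\times\At$. Put $s_0=s$ and $f_0=0$. The code describes the states $s_0,\dots,s_n$ and the delays $t_{i-1}=d_i+f_i-f_{i-1}$. Thus $f_i$ is the fractional part of the time of the $i$-th jump. The code is \emph{legal} if it describes a path and, in segment mode, is empty or has $d_1\ge c$. It is \emph{fresh} if $f_1,\dots,f_n$ are distinct.

A legal fresh code describes a path of $\mU$, since none of its sums of consecutive delays is an integer. Conversely, every $u\in\mU$ is equivalent to a path with a legal fresh code. Indeed, the class of $u$ is open, so we can make the jump times rational with distinct nonzero fractional parts. We then lower each $d_i>c+1$ to $c+1$, which leaves that delay above $c$.

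\smallskip\noindent\textbf{Step 2: linear maps.}
A \emph{snapshot} consists of a state $s'$, a number $f\in\At\cup\{0\}$, and $m$ tracks. A track holds an element of $Q\cup\{\bot\}$ and, for each clock $x$, a pair
\[
(e_x,f_x)\in\{0,\dots,c+1\}\times(\At\cup\{0\}).
\]
Here $f$ is the fractional part of the current time and $f_x$ is that of the time of the last reset of $x$. The number $e_x$ is the difference of their integer parts, capped at $c+1$. Let $Y$ be the set of snapshots.

For a letter $a=(s'',d,f')$ define a linear map $M_a$ on $\mathbb{Q}Y$ as follows. A snapshot is sent to $0$ if $\bP(s',s'')=0$, or $d+f'-f\le0$, or the mode is segment mode with $f=0$ and $d<c$. Otherwise put $e'_x=\min(c+1,e_x+d)$ in each track. Each track that holds a location chooses an edge from it, labeled $L(s')$, whose guard is satisfied by the values $e'_x+f'-f_x$. The track moves to the target of that edge. Its pairs become $(0,f')$ for the reset clocks and $(e'_x,f_x)$ for the others. Tracks that hold $\bot$ are unchanged, and $(s',f)$ becomes $(s'',f')$. The image of the snapshot is the sum of the results over all choices of edges. Capping does not affect the guards, since $e'_x=c+1$ gives a value above $c$.

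Write $T=\{s\}\times I$. Let $\xi_0$ be the sum of all snapshots with state $s$, all numbers zero, and each track holding an element of $I\cup\{\bot\}$. For $\alpha=a_1\cdots a_n$ put $\xi(\alpha)=M_{a_n}\cdots M_{a_1}\xi_0$. Define a linear form $\omega$ whose value on a snapshot with state $s'$ is a product over the tracks. Track $j$ contributes $j$ if it holds $\bot$, contributes $-1$ if it holds $q$ with $\langle s',q\rangle\in Z$, and contributes $0$ otherwise. If $\alpha$ is illegal, then $\xi(\alpha)=0$. If it is legal and describes $u$, then the tracks independently range over the idle choice $\bot$ and the runs over $u$ from $I$. Hence
\begin{equation}\label{eq:poly}
\omega(\xi(\alpha))=\prod_{j=1}^m\bigl(j-N(u)\bigr).
\end{equation}
So a counterexample exists iff $\omega(\xi(\alpha))\ne0$ for some fresh code $\alpha$.

\smallskip\noindent\textbf{Step 3: short counterexamples.}
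The group $\Gamma$ acts on codes and snapshots through their atoms. The tests in the definition of $M_a$ depend only on the discrete data and the order of the fractional parts. Hence $\gamma\,\xi(\alpha)=\xi(\gamma\alpha)$ and $\omega\circ\gamma=\omega$ for $\gamma\in\Gamma$. A snapshot contains $k=m|\mX|+1$ fractional parts. Its orbit is isomorphic to the set of $j$-element subsets of $\At$, where $j\le k$ counts its distinct atoms. The number of orbits is at most
\[
o=|S|\,(|Q|+1)^m\,(c+2)^k\,(k+1)^k .
\]
Put $H=o\cdot(k+1)!$, which is exponential.

Let $W_n$ be the span of the vectors $\xi(\alpha)$ with $\alpha$ fresh and of length at most $n$. These subspaces are nonzero, invariant and increasing. By Theorem~\ref{thm:bkm}, $W_n=W_{n+1}$ for some $n<H$. We claim that this implies $W_{n+1}=W_{n+2}$.

Let $\alpha a$ be fresh and of length $n+2$, and let $f$ be the atom of $a$. Write $\xi(\alpha)=\sum_i r_i\,\xi(\alpha_i)$ with finitely many fresh $\alpha_i$ of length at most $n$. The codes $\alpha_ia$ need not be fresh, because $f$ may appear in $\alpha_i$. Choose $\gamma\in\Gamma$ that moves $f$ and fixes all other atoms of $\alpha$ and of the $\alpha_i$. Then $\gamma\alpha=\alpha$, and $f$ appears in no $\gamma\alpha_i$. Therefore
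\[
\xi(\alpha a)=M_a\,\gamma\,\xi(\alpha)=\sum_i r_i\,\xi\bigl((\gamma\alpha_i)a\bigr)\in W_{n+1},
\]
which proves the claim. By induction $W_H$ contains $\xi(\alpha)$ for every fresh $\alpha$. So if there is a counterexample, there is one of length at most $H$.

\smallskip\noindent\textbf{Step 4: polynomial space.}
For $1\le i\le H$ let
\[
F_i=\Bigl\{\tfrac{j(H+1)+i}{(H+1)^2}\ \Bigm|\ 0\le j\le H\Bigr\}\subseteq\At .
\]
These sets are disjoint, so a code whose $i$-th atom lies in $F_i$ for all $i$ is fresh. Every fresh code of length at most $H$ is mapped to such a code by some $\gamma\in\Gamma$: take for $j$ the rank of its $i$-th atom. Let $G_i$ be the sum of the maps $M_a$ over all letters $a$ with atom in $F_i$, and put $\sigma_n=\omega(G_n\cdots G_1\xi_0)$. By~\eqref{eq:poly}, $\sigma_n$ is a sum of terms equal to $0$ or $m!$. A counterexample exists iff $\sigma_n\neq0$ for some $0\le n\le H$.

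We have $0\le\sigma_n\le m!\,(|S|(c+2)(H+1))^H$, so $\sigma_n$ has exponentially many bits. If it is nonzero, it is therefore nonzero modulo some prime with polynomially many bits. We try all $n$ and all moduli of that size. Only snapshots whose fractional parts are multiples of $(H+1)^{-2}$ are involved. They have polynomial size, and an entry of $G_i$ is computable in polynomial space. An entry of $G_n\cdots G_1$, reduced by the modulus, is computed by splitting the product in half and summing over the middle snapshot. The recursion has depth $O(\log H)$ and uses polynomial space at each level.
\end{proof}

\subsection{Qualitative verification}

\begin{lem}\label{lem:verdict}
Let $\mA$ be countably ambiguous on $\mC$. The reachable live vertices can be computed in polynomial space, and within the same bound one can test whether a fiber of reachable vertices is winning. Moreover, there is an exponential bound $\ell$, computable from the input size, such that every reachable live vertex $p$ has a segment $u$ with $|u|<\ell$ for which $p\tr u$ is winning.
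\end{lem}

\begin{proof}
Only reachable components matter. By Lemma~\ref{lem:amb}(1), such a component $D$ is good iff it is accepting, has no diamond, and $D\cap(\{s\}\times Q)$ is a cut for some $s$. The first two conditions are tested by Lemma~\ref{lem:graph}. In a component without a diamond, cuts are recognized by Proposition~\ref{prop:count} with $m=|Q|^2$. A fiber $T$ is winning iff $T\cap D$ is a cut for some good $D$. The bound $\ell$ follows from Lemma~\ref{lem:reachcut} and the length bounds of Lemma~\ref{lem:graph} and Proposition~\ref{prop:count}.
\end{proof}

\begin{thm}\label{thm:qual}
\begin{enumerate}[(1)]
\item If $\mA$ is countably ambiguous on $\mC$, then $\PrCA>0$ is decidable in polynomial space.
\item If $\mA$ is $m$-ambiguous on $\mC$, with $m$ given in unary, then $\PrCA=1$ is decidable in polynomial space.
\end{enumerate}
Both problems are PSPACE-hard already for deterministic automata with finite acceptance.
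\end{thm}

\begin{proof}
Part (1) follows from Corollary~\ref{cor:qual}(1) and Lemma~\ref{lem:verdict}. For (2), compute the reachable live vertices and apply Proposition~\ref{prop:count} in path mode. The bound $m|Q|$ is valid by Lemma~\ref{lem:amb}(2).

For hardness we adapt the usual simulation of a deterministic Turing machine that uses $n$ tape cells and always halts. The CTMC has one state, of rate $1$. A clock reset at every jump tells whether the last delay lay in $(1,2)$; call the jump \emph{regular} if so. The automaton sweeps the cells cyclically, one cell per regular jump. It keeps the machine state, the head position and the current cell in its location. It has a clock $x_{i,a}$ for each cell $i$ and symbol $a$, and at each visit to cell $i$ it resets the clock of the new content. The first two sweeps write the input.

At a later visit to cell $i$, the clock of its content was reset $n$ jumps earlier and is below $2n$. The other clocks of that cell have run for at least $2n$ jumps and are above $2n$. So disjoint guards can read the cell, and the automaton performs a machine step whenever it visits the head position. Any finite number of initial jumps are all regular with positive probability. Let the automaton accept when the machine does. If it blocks on irregular jumps, then $\PrCA>0$ iff the machine accepts. If it accepts on irregular jumps before the machine halts, then $\PrCA=1$ iff the machine accepts.
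\end{proof}

\subsection{Quantitative verification}

\begin{thm}\label{thm:quant}
If $\mA$ is countably ambiguous on $\mC$, then $\PrCA$ can be approximated in exponential space. In particular, this holds for every NTA with finite acceptance.
\end{thm}

\begin{proof}
We first bound the number of jumps that matter, and then evaluate $\Pr(\Win_n)$. Let $\lambda$ be the largest exit rate. Let $\kappa$ be the minimum of $1$ and the positive products $\bP(s,s')E(s)$. With $\ell$ from Lemma~\ref{lem:verdict}, put
\[
\beta=\frac{\kappa^{\ell}\,e^{-\lambda(c+2)\ell}}{\ell!}.
\]

\smallskip\noindent\textbf{Step 1: convergence.}
Let $u$ be a segment of length $j<\ell$, and take a legal fresh code of an equivalent segment. Let the fractional parts vary over the real interval $(0,1)$, keeping their order. The resulting paths are equivalent to $u$, their delays are below $c+2$, and their delay vectors fill a set of volume $1/j!$. The next delay exceeds $c$ with probability at least $e^{-\lambda c}$. By~\eqref{eq:density}, from its first state $u$ occurs with probability at least $\beta$.

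Now condition on a generic prefix $\rho[0..i]$. If $R(\rho[0..i])$ is losing, then $i$ is a renewal with probability at least $e^{-\lambda c}\ge\beta$. Otherwise this fiber contains a live vertex, and the segment given for it by Lemma~\ref{lem:verdict} occurs at $i$ with probability at least $\beta$. In both cases $\Win_{i+\ell}\cup\Lose_{i+\ell}$ has conditional probability at least $\beta$. The event $\Win_i\cup\Lose_i$ is determined by $\rho[0..i]$. Together with~\eqref{eq:sandwich} this gives
\[
0\ \le\ \PrCA-\Pr(\Win_n)\ \le\ (1-\beta)^{\lfloor n/\ell\rfloor}.
\]
Since $\log(1/\beta)$ is exponential, we can choose $n$ with exponentially many bits so that the right-hand side is at most $\varepsilon/5$.

\smallskip\noindent\textbf{Step 2: discretization.}
Let $1/h$ be an integer. Round each of the first $n$ delays up to a multiple of $h$, and cap it at $c+1$. The resulting path is equivalent to $\rho[0..n]$ unless a sum of consecutive delays of $\rho[0..n]$ lies in $[d-nh,d]$ for some $d\in\{1,\dots,c\}$. Each sum has density at most $\lambda$, so this exception has probability at most $n^3c\lambda h$. We make it at most $\varepsilon/5$ with an $h$ of exponentially many bits.

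The probability that some $r$ consecutive delays among the first $n$ add up to at most $c$ is at most $n(\lambda c)^r/r!$. For $r\ge2e\lambda c$ this is at most $n2^{-r}$, so an exponential $r$ makes it at most $\varepsilon/5$. Outside this event, a clock that has not been reset for $r$ jumps exceeds $c$, also after rounding.

\smallskip\noindent\textbf{Step 3: evaluation.}
Consider a probabilistic Turing machine that generates $n$ jumps with rounded delays. It stores the current state, a jump counter, the last $r$ delays, and the set of configurations reached by initial runs. A configuration is a location together with, for each clock, the number of jumps since its last reset, capped at $r$. So this set is a subset of $Q\times\{0,\dots,r\}^{\mX}$ and has exponential size. The machine accepts if it finds a winning fiber at a renewal, which it tests by Lemma~\ref{lem:verdict}.

The distribution functions $1-e^{-E(s)t}$ can be evaluated at the grid points to exponentially many bits in exponential time. Hence each jump can be sampled by binary search, from exponentially many fair coins, with total variation error at most $\varepsilon/(5n)$. The machine always halts, uses exponential space, and accepts with a probability within $4\varepsilon/5$ of $\PrCA$.

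Finally, the acceptance probability of a halting probabilistic machine with space bound $b$ is an entry of a power of its transition matrix. Its bits can be computed deterministically in space $O(b^2)$~\cite{BCP83}. We compute it to within $\varepsilon/5$.
\end{proof}

\begin{rem}[Checking the assumption]
The ambiguity assumptions are promises on the input. Theorems~\ref{thm:qual}(1) and~\ref{thm:quant} use only that no reachable good component has a diamond. It suffices that no reachable \emph{accepting} component has one, and this can be checked in polynomial space by Lemma~\ref{lem:graph}. Every countably ambiguous NTA passes the check. Otherwise, with $w$ and $v$ as in the proof of Lemma~\ref{lem:amb}(1), the path $wv^\omega$ would have uncountably many accepting runs.
\end{rem}

\section{Verifying CTMCs Against Specifications of Unrestricted Ambiguity}\label{sec:general}

\subsection{Single-clock specifications}

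Universality of single-clock B\"uchi automata is undecidable~\cite{ADOW05}. Its almost-sure counterpart is decidable, because Theorem~\ref{thm:structure} leaves only questions about finite paths.

\begin{thm}\label{thm:one}
For any CTMC $\mC$ and single-clock NTA $\mA$, both $\PrCA>0$ and $\PrCA=1$ are decidable, and $\PrCA$ can be approximated.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:graph} and Corollaries~\ref{cor:qual} and~\ref{cor:approx}, it suffices to decide whether a covering instance has a counterexample. Represent a path by the timed word over $S\times S$ with letters $((s_i,s_{i+1}),t_i)$. Each of the following sets of finite timed words is accepted by a single-clock NTA:
\begin{enumerate}[(i)]
\item the words whose letters do not form a sequence of transitions of $\mC$ from $s$;
\item the words in which some sum of consecutive delays belongs to $\{0,\dots,c\}$;
\item in segment mode, the nonempty words whose first delay is at most $c$;
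\item the words that represent a path with a run from $T$ to $Z$.
\end{enumerate}
For (ii), the automaton guesses where the sum begins, measures from there, and guesses where it ends. The union of these sets is again accepted by a single-clock NTA. It contains all finite timed words iff there is no counterexample. Universality of single-clock NTA over finite timed words is decidable by the theorem of Ouaknine and Worrell~\cite{OW04}.
\end{proof}

\subsection{Lower bounds}

The classical encodings of computations match events that are exactly one time unit apart, which has probability zero. We instead match an event with the \emph{first} event more than one time unit later.

\begin{defi}[Row system]
A \emph{row system} consists of a finite alphabet $\Theta$, a relation $V\subseteq\Theta\times\Theta$, and a regular set $\mK$ of nonempty sequences $r_0,\dots,r_k$ of rows $r_j\in\Theta^+$. Such a sequence is written as one word over $\Theta\times\{0,1\}$, whose bit marks the last letter of each row.

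A \emph{weak solution} is a member of $\mK$ with, for each $j<k$, a strictly increasing map $\varphi_j$ from the positions of $r_j$ to those of $r_{j+1}$ such that $(r_j[i],r_{j+1}[\varphi_j(i)])\in V$ for all $i$. It is \emph{tight} if each $\varphi_j$ maps consecutive positions to consecutive positions.
\end{defi}

\begin{lem}\label{lem:rows}
The existence of a tight solution is $\Sigma^0_1$-hard for a fixed alphabet $\Theta$. The existence of a weak solution is not primitive recursive.
\end{lem}

\begin{proof}
Take $\Theta=\Delta\times\Delta$ for an alphabet $\Delta$, so that a row consists of an upper and a lower word of equal length. Let $V$ relate two letters if the lower symbol of the first is the upper symbol of the second. Then $\varphi_j$ embeds the lower word of $r_j$ in the upper word of $r_{j+1}$. It embeds it as a subsequence in a weak solution and as a factor in a tight one.

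For the first claim, fix a universal Turing machine. Write its configurations between two end markers, padded with blanks. Let $\mK$ require that in each row the lower word is the successor of the upper word, that the first upper word is the initial configuration for a given input, and that the last lower word is halting. These conditions are regular. The end markers force every factor embedding to be the identity. So a tight solution exists iff the machine halts on the input.

For the second claim we use lossy channel systems. These are finite automata that send to and receive from a queue which may lose messages. Whether a given control state is reachable from the initial state and the empty queue is not primitive recursive, even with one queue~\cite{Sch02}. We may assume that the target is not the initial state.

Write a configuration as its control state followed by the queue, with blanks inserted anywhere in the queue. Let $\mK$ require that in each row the upper word results from the lower word by one step without losses. A receive step blanks the first message, and a send step fills a blank behind the last message. Let $\mK$ also require that the last lower word is the initial configuration and that the first upper word has the target state. These conditions are regular. Read from the last row to the first, a weak solution is a computation with losses that reaches the target.

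Conversely, given such a computation, build the rows from its last step backwards. The first upper word encodes the final configuration. Each further upper word is obtained from the preceding lower word by inserting the lost messages. In both cases we add a blank directly behind the control state. The lower word of the row is then obtained by undoing the step, that is, by blanking the last message or by filling the added blank. This gives a weak solution.
\end{proof}

\begin{lem}\label{lem:encode}
From a row system one can compute, in elementary time, NTA $\mB_1$ and $\mB_2$ on finite words over $\Sigma_0=\Theta\times\{0,1\}\times\{0,1\}$ with the following properties. They have one and two clocks, respectively, and compare clocks only with $1$. If there is no weak solution, $\mB_1$ accepts every timed word; otherwise it rejects some generic timed word. The same holds for $\mB_2$ and tight solutions.
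\end{lem}

\begin{proof}
Consider a word with letters $(\theta_i,b_i,b'_i)$ at absolute times $\tau_1<\dots<\tau_n$. Let $\nxt(i)$ be the least $j$ with $\tau_j>\tau_i+1$, if there is one. We impose three conditions.
\begin{enumerate}[(i)]
\item The pairs $(\theta_i,b_i)$ form a member of $\mK$.
\item For each position $i$ outside the last row, $j=\nxt(i)$ exists and lies in the row following that of $i$. Moreover $(\theta_i,\theta_j)\in V$ and $b'_j=i\bmod2$.
\item If $i$ and $i+1$ lie in the same row and it is not the last, then $\nxt(i+1)\le\nxt(i)+1$.
\end{enumerate}
Let $\mB_1$ accept the words that violate (i) or (ii). Condition (i) needs no clock. For (ii), the automaton guesses $i$, resets its clock, and inspects the first position at which the clock exceeds $1$, or finds that there is none. The letter $\theta_i$, the parity of $i$ and the relevant row ends are tracked in the location.

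Let $\mB_2$ accept in addition as follows. It guesses $i$ and $i+1$ as in (iii), and resets $x$ at $i$ and $y$ at $i+1$. It finds the first position $j$ with $x>1$, and accepts if $y\le1$ at position $j+1$. On words satisfying (i) and (ii), this succeeds exactly when (iii) fails.

Suppose that a word satisfies (i) and (ii). The map $\nxt$ is monotone, and by the parity bits it takes different values at consecutive positions outside the last row. Its restrictions to the rows therefore give a weak solution. If (iii) holds too, the solution is tight.

Conversely, take a solution $r_0,\dots,r_k$ and put $g=1/(|r_k|+1)$. Define $\psi_k(i)=ig$ for $1\le i\le|r_k|$, and $\psi_j=\psi_{j+1}\circ\varphi_j$ for $j<k$. Choose $0<\delta<g/(k+1)$, and place the $i$-th letter of $r_j$ at time
\[
j+\psi_j(i)+j\delta .
\]
Row $r_j$ then lies in $(j,j+1)$. All fractional parts are distinct and nonzero, so the word is generic. If the $i$-th letter of $r_j$ has time $\tau$, then letter $\varphi_j(i)$ of $r_{j+1}$ has time $\tau+1+\delta$. The event before it is either at least $g>\delta$ earlier or lies in $r_j$. In both cases it precedes $\tau+1$. Hence $\nxt$ agrees with the maps $\varphi_j$. These are injective, so the bits $b'$ can be chosen to satisfy (ii). If the solution is tight, then (iii) holds.
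\end{proof}

\begin{thm}\label{thm:lower}
\begin{enumerate}[(1)]
\item There is a fixed CTMC $\mC_0$ for which the following two problems are $\Pi^0_1$-hard. The first is to decide whether $\Pr(\mC_0\models\mA)=1$, for a finitely ambiguous two-clock NTA with finite acceptance. The second is to decide the same for a two-clock B\"uchi NTA, given that the probability is $0$ or $1$. In particular, for the latter automata no algorithm approximates the probability with error below $1/2$.
\item For single-clock B\"uchi NTA, with the CTMC as part of the input, no primitive recursive algorithm distinguishes $\PrCA=0$ from $\PrCA=1$.
\item For arbitrary CTMCs and NTA, the problems $\PrCA>0$ and $\PrCA=1$ belong to $\Pi^0_1$.
\end{enumerate}
\end{thm}

\begin{proof}
Given a row system, let $\mC_0$ have the states $\Sigma_0\cup\{\#\}$, each labeled by itself. Its initial state is $\#$, its transition probabilities are uniform, and its rates are $1$. It depends only on $\Theta$. Almost surely it produces a word $\#w_1\#w_2\#\cdots$, where the $w_i$ are independent and identically distributed finite timed words over $\Sigma_0$. Let $\mB$ be $\mB_1$ or $\mB_2$, and let $\pi$ be the probability that $\mB$ rejects $w_1$. The equivalence class of a generic word has positive probability. So by Lemma~\ref{lem:encode}, $\pi>0$ iff the row system has a solution of the corresponding kind.

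Let $\mA^{\Diamond}$ read $\#$, reset the clocks and run $\mB$. On the next $\#$ it enters an accepting sink if it is in an accepting location of $\mB$, and blocks otherwise. Every word has finitely many accepting runs, and $\Pr(\mC_0\models\mA^{\Diamond})=1-\pi$.

Let $\mA^{\omega}$ behave in the same way, except that it resets the clocks and restarts $\mB$ instead of entering the sink. Make all its locations accepting for the B\"uchi condition. It accepts $\#w_1\#w_2\cdots$ iff $\mB$ accepts every $w_i$. So $\Pr(\mC_0\models\mA^{\omega})$ is $1$ if $\pi=0$, and $0$ otherwise. Now (1) follows from Lemma~\ref{lem:rows} with $\mB=\mB_2$, and (2) follows with $\mB=\mB_1$.

For (3), note that every generic finite path is equivalent to one with rational delays. So being a cut is a $\Pi^0_1$ property. The segment graph is computable, so being live is a finite disjunction of $\Pi^0_1$ properties. Both conditions of Corollary~\ref{cor:qual} are therefore in $\Pi^0_1$.
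\end{proof}

Each individual probability is a computable real by Corollary~\ref{cor:approx}. Theorem~\ref{thm:lower} shows that, with two clocks, the finite list of cuts needed to compute it cannot be obtained from the automaton.

\section{Conclusion}\label{sec:concl}

We have classified the qualitative verification problems and the approximation problem for CTMCs against nondeterministic timed automata over unbounded time. For every NTA, acceptance almost surely amounts to reaching a cut of an accepting component in a finite graph. The relevant cuts can be recognized if the automaton is countably ambiguous or has one clock, and then the probability can be approximated. With uncountable ambiguity and two clocks, neither is possible. For several clocks, almost-sure acceptance is decidable under bounded ambiguity and undecidable under finite ambiguity.

We do not know whether the exponential space bound of Theorem~\ref{thm:quant} is optimal, and we have not considered exact comparison with thresholds strictly between $0$ and $1$. Our proofs rely on delays longer than every constant of the automaton. It would be interesting to know whether the classification also holds for semi-Markov processes with bounded delays.

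\end{document}
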